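# Approximating Set Multicover in Hypergraphs: Improved Ratios and Nearly Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $b\ge2$ and let $\mathcal H$ be a hypergraph with vertex degrees at most $\Delta$ and edge sizes at most $l$. SET $b$-MULTICOVER asks for the fewest edges that cover each vertex at least $b$ times. Put $\delta:=\Delta-b+1\ge2$ and $\kappa:=l/(b-1)$. El Ouali, Munstermann and Srivastav (Algorithmica 74:574–588, 2016) obtained the ratio $\delta\big(1-\frac{11(\delta-1)}{72l}\big)$ when $l$ is small compared with the number of vertices. For every $l$, we achieve deterministically the ratio $\max\big\{\frac{\delta+1}2,\ \delta\big(1-(\frac{\delta-1}{2\kappa})^{1/\delta}\big)\big\}$ against the LP optimum, and we show that the exponent $1/\delta$ is optimal for this LP. For $\kappa\to\infty$ we obtain, uniformly in $b$ and $\Delta$, the expected ratio
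$$\delta\big(1-\kappa^{-1/\delta}\big)-(1-o(1))\min\Big\{1,\frac{\delta\ln\ln\kappa}{\ln\kappa}\Big\}-(1-o(1))\,\kappa^{-1/\delta}\ln\ln\kappa$$
against the integer optimum. If the unique games conjecture holds and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, this is best possible, apart from the $o(1)$ terms and a factor 2 in the last term.

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $n$ vertices and $m$ edges. A *set $b$-multicover* is a subset of $\mathcal E$ in which each vertex occurs at least $b$ times. SET $b$-MULTICOVER asks for one of smallest cardinality. We write $\mathrm{Opt}$ for this cardinality and $\mathrm{Opt}^*$ for the optimum of the LP relaxation.

Throughout, all vertex degrees lie between $b$ and $\Delta$, all edges have size at most $l$, and $\delta:=\Delta-b+1$. The case $\delta=1$ is trivial, so we assume $\delta\ge2$.

### 1.1 Previous Work

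The greedy algorithm has ratio $H_l=\ln l+O(1)$ [21], which Fujito and Kurahashi [6] lowered to $H_l-\frac16$. Berman et al. [3] analyzed randomized rounding and obtained $(1+e^{-(b-1)/5})\ln\frac l{b-1}$ for $\frac l{b-1}\ge e^2$. In terms of the degree, the ratio $\delta$ is classical [9, 18]. Peleg et al. [18] reached $\delta(1-(c/n)^{1/\delta})$ for a constant $c>0$.

El Ouali, Munstermann and Srivastav [5] made the saving independent of $n$. For $b\ge2$ and $l=O(\max\{(nb)^{1/5},n^{1/4}\})$, their algorithm returns with constant probability a multicover of size at most
$$\delta\Big(1-\frac{11(\delta-1)}{72\,l}\Big)\mathrm{Opt}^*.\tag{1}$$
Gorgi et al. [7, 8] removed the restriction on $l$. The better of their two general ratios is
$$\delta\cdot\max\Big\{\frac{15}{16},\ 1-\frac{(b-1)e^{(3\delta+1)/8}}{72\,l}\Big\}.\tag{2}$$
For fixed $b$ and $\Delta$, both savings are of order $1/l$.

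More is known for $b=1$. Saket and Sviridenko [19] proved the ratio $(\Delta-1)(1-l^{-1/(\Delta-1)})+1$, and hardness $\Omega(\log l/(\log\log l)^2)$ for $\Delta=\Theta(\log l)$. Trevisan [20] proved hardness $\ln l-O(\ln\ln l)$ for unrestricted degrees. For unrestricted $l$, every constant ratio below $\Delta$ is hard under the unique games conjecture (UGC) [15], and $\mathcal{NP}$-hard if $\Delta\ge4$ [12].

For fixed $\Delta$ and $l\to\infty$, Halperin [10] used semidefinite programming to save a term of order $\ln\ln l/\ln l$. His ratio is stated as $\Delta-(1-o(1))\Delta(\Delta-1)\frac{\ln\ln l}{\ln l}$; see Remark 2 on this coefficient. Austrin et al. [1] matched it for $\Delta=2$ under the UGC. A saving of the same order follows for fixed $b$ and $\Delta$, because $b$ out of $d$ edges are chosen exactly when every $d-b+1$ of them include a chosen one.

### 1.2 Our Results

All our results concern the unweighted problem with $b\ge2$. We put
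$$\kappa:=\frac l{b-1},\qquad \epsilon:=\kappa^{-1/\delta},\qquad L:=\ln\kappa,\qquad \omega:=\min\Big\{1,\frac{\delta\ln L}{L}\Big\}.$$
In asymptotic statements $\kappa$ exceeds an absolute constant. All $o(\cdot)$ and $O(\cdot)$ terms refer to $\kappa\to\infty$ and are *uniform in $b$ and $\Delta$*.

First we strengthen (1) in its own terms. For all $l$, a deterministic algorithm returns a multicover $C$ with
$$|C|\le\max\Big\{\frac{\delta+1}2,\ \delta\Big(1-\Big(\frac{(\delta-1)(b-1)}{2l}\Big)^{1/\delta}\Big)\Big\}\,\mathrm{Opt}^*\tag{3}$$
(Corollary 1). This ratio is always smaller than (2). It is smaller than that of (1) for $\delta\le3l$, which includes the range treated in the proofs of [5]. For $\epsilon<\frac1{2e}$, no bound against $\mathrm{Opt}^*$ can improve its saving by more than an absolute constant factor (Theorem 5). The same algorithm achieves $\ln\kappa-\ln\ln\kappa+o(1)$ for arbitrary degrees. Already for $b=2$ this beats the greedy bound by an unbounded term.

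Our main result (Theorem 4) is a randomized polynomial-time algorithm whose expected ratio against $\mathrm{Opt}$ is at most
$$\delta(1-\epsilon)-(1-o(1))\,\omega-(1-o(1))\,\epsilon\ln L.\tag{4}$$
Assume the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Then, for any fixed $b,\Delta,l$ with $\kappa$ large, no such algorithm achieves
$$\delta(1-\epsilon)-(1+o(1))\,\omega-(2+o(1))\,\epsilon\ln L\tag{5}$$
(Theorem 6). Under these assumptions the optimal ratio behaves, for example, as follows.

| Range of $\delta$ | Optimal ratio as $\kappa\to\infty$ |
|---|---|
| $2\le\delta\le L/\ln L$ | $\delta-(1+o(1))\,\delta\ln L/L$ |
| $\delta=\Theta(L)$ | $\delta(1-e^{-L/\delta})-\Theta(\ln L)$ |
| $\delta\ge L^2$ | $L-\Theta(\ln L)$ |

A proof of the UGC has recently been announced [17]. We keep it as a hypothesis.

Several ingredients are borrowed. The scheme of thresholding, rounding and repairing appears in [3, 5], and charging the repairs to the thresholded edges is an idea of Berman et al. [3]. Gaussian rounding of covering problems follows Halperin [10]. The lower bound combines a standard unique games reduction [14] with random sparsification as in [1]. For large $\delta$ its test distribution is pairwise independent, as in [2].

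Our main new tool is a rounding that omits an edge with a probability *exponential* in a Gaussian variable. Its failure probability has a bound that does not depend on the fractional solution. This allows one analysis for constant and for growing $\delta$.

Section 2 collects the tools and Section 3 describes the algorithm. Sections 4 and 5 analyze its two rounding rules. Section 6 proves the lower bounds, and Section 7 lists open questions.

## 2 Definitions and Tools

We identify edges with their indices $j\in[m]$ and write $\Gamma(v)$ for the set of edges containing $v$. As usual, we suppress the exponentially small errors that arise from rational approximation of real parameters, from solving semidefinite programs, and from sampling Gaussians.

A standard normal variable $g$ satisfies $\mathbb E(e^{tg})=e^{t^2/2}$ and $\Pr(g\ge z)=\Omega\big(e^{-z^2/2}/(1+z)\big)$ for $z\ge0$. The remaining tools are needed only in Section 6.

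**Theorem 1** (see [4, Theorem 1(ii)]) *Let $g^1,\dots,g^k$ be jointly Gaussian standard vectors in $\mathbb R^R$ with $\mathrm{Cov}(g^i,g^j)=\Sigma_{ij}I$. If all eigenvalues of $\Sigma$ are at least $c>0$, then every measurable $f\ge0$ satisfies*
$$\mathbb E\prod_{i=1}^kf(g^i)\ge\big(\mathbb E[f(g^1)^c]\big)^{k/c}.$$

Give $\{0,1\}^R$ the product measure in which each bit has mean $p$. Let $T_\gamma f(z)$ be the expectation of $f$ after each bit of $z$ is resampled independently with probability $\gamma$. The $i$th *influence* of $f$ is $\mathbb E(\mathrm{Var}_{z_i}f)$. It is convex in $f$. For $f$ with values in $[0,1]$, the influences of $T_\gamma f$ sum to at most $1/\gamma$. We use the invariance principle in the following form.

**Theorem 2** (see [16] and [11, Section 3]) *Let $\nu$ be a distribution on $\{0,1\}^k$ whose marginals have mean $p\in(0,1)$, and let $\gamma\in(0,1)$. There is $\tau>0$ such that the following holds for all $R$. Let $z^1,\dots,z^k\in\{0,1\}^R$ be drawn coordinatewise independently from $\nu$, and let $g^1,\dots,g^k$ be jointly Gaussian with the same means and covariances. Let $f:\{0,1\}^R\to[0,1]$, and let $F$ be the multilinear polynomial representing $T_\gamma f$. If all influences of $T_\gamma f$ are at most $\tau$, then*
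$$\big|\mathbb E\,\Psi(F(z^1),\dots,F(z^k))-\mathbb E\,\Psi(F(g^1),\dots,F(g^k))\big|\le\gamma$$
*for every $\Psi:\mathbb R^k\to\mathbb R$ that is 1-Lipschitz in the $\ell_1$-norm.*

A *unique game* consists of a biregular bipartite graph on $U\cup W$ and a permutation $\pi_{uw}$ of $[R]$ for each edge $uw$. A labeling $\chi:U\cup W\to[R]$ satisfies $uw$ if $\pi_{uw}(\chi(w))=\chi(u)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The UGC [13] asserts that for every $\zeta>0$ there is $R$ for which it is $\mathcal{NP}$-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

## 3 The Randomized Algorithm

The LP relaxation is
$$\min\sum_jx_j\quad\text{subject to}\quad\sum_{j\in\Gamma(v)}x_j\ge b\ \ (v\in V),\qquad x\in[0,1]^m.$$
The SDP relaxation has in addition a symmetric matrix $Y$ such that $Y_{jj}=x_j$, the matrix $Q:=Y-xx^{T}$ is positive semidefinite, and
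$$x_i-Y_{ij}\le1-x_j\quad(i,j\in[m]),\qquad\sum_{i\in\Gamma(v)}(x_i-Y_{ij})\ge b(1-x_j)\quad(v\in V,\ j\in[m]).\tag{6}$$
By Schur complements this is a semidefinite program. The incidence vector $x$ of a multicover, together with $Y=xx^T$, is feasible. So the SDP optimum is at most $\mathrm{Opt}$. Put $K:=\ln(3\kappa/\delta)$.

---

**Algorithm 1:** SET $b$-MULTICOVER

**Input:** $\mathcal H$, $b$, a number $\lambda\in(1,\delta]$, a rule (A) or (B), and for (B) a number $\beta>0$.

**Output:** A set $b$-multicover $C$.

1. Solve the LP under rule (A), or the SDP under rule (B).
2. Call edge $j$ *heavy* if $\lambda x_j\ge1$, and *light* otherwise. Put all heavy edges into a set $S$.
3. (Rounding)
   - (A) Add each light edge $j$ to $S$ independently with probability $\lambda x_j$.
   - (B) Draw a centered Gaussian vector $G$ with covariance matrix $Q$, and set
   $$Z_j:=\exp\Big(\frac{\beta-K}\delta-\beta x_j+\sqrt{\frac{2\beta}{\delta-1}}\;G_j\Big).$$
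   Given $G$, add each light edge $j$ to $S$ independently with probability $1-\min\{1,Z_j\}$.
4. (Repairing) Start with $C:=S$. While some vertex lies in fewer than $b$ edges of $C$, add a new edge containing it.
5. Return $C$.

---

Define the *deficit* and the *credit* of a vertex $v$ by
$$D_v:=\max\{0,\ b-|S\cap\Gamma(v)|\},\qquad c_v:=\sum_{j\in\Gamma(v)\text{ heavy}}(\lambda x_j-1)\ \ge0.$$
The first lemma reduces the analysis to a single vertex.

**Lemma 1** *Let $t\ge0$. Suppose that $\Pr(j\in S)\le\lambda x_j$ for all light $j$, and that $l\,\mathbb E(D_v)\le c_v+tb$ for all $v$. Then*
$$\mathbb E|C|\le\mathbb E\Big(|S|+\sum_vD_v\Big)\le(\lambda+t)\sum_jx_j.$$

*Proof* Repairing adds at most $\sum_vD_v$ edges. Let $c:=\sum_{j\text{ heavy}}(\lambda x_j-1)$. Then $\mathbb E|S|\le\lambda\sum_jx_j-c$. Since edges have at most $l$ vertices, $\sum_vc_v\le lc$ and $nb\le l\sum_jx_j$. Hence $\sum_v\mathbb E(D_v)\le c+t\sum_jx_j$. ∎

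Call $v$ *open* if it lies in fewer than $b$ heavy edges. All other vertices have $D_v=0$. For an open vertex $v$, let $b-r$ be the number of its heavy edges, let $\Lambda$ be the set of its light edges, and put $M:=\lambda\sum_{j\in\Lambda}x_j$. The last assertion of the next lemma is due to Gorgi et al. [7].

**Lemma 2** *Every open vertex satisfies*
$$\lambda r\le M<|\Lambda|\le\delta+r-1\qquad\text{and}\qquad c_v\ge(\lambda-1)b-M+r.$$
*If $\lambda\ge(\delta+1)/2$, then $r=1$.*

*Proof* The heavy edges contribute at most $b-r$ to the constraint of $v$, so $M\ge\lambda r$. Lightness gives $M<|\Lambda|$, and $|\Lambda|\le\Delta-(b-r)$. The constraint also gives $c_v\ge(\lambda b-M)-(b-r)$. Finally, the first chain yields $(\lambda-1)r<\delta-1$, so $r<2$ if $\lambda\ge(\delta+1)/2$. ∎

## 4 The First Analysis: Independent Rounding

**Theorem 3** *Let $b\ge2$, and let $\lambda\in(1,\delta]$ satisfy*
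$$P:=\Big(1-\frac\lambda\delta\Big)^\delta\le\frac{\lambda-1}\kappa.\tag{7}$$
*A set $b$-multicover $C$ can be found in deterministic polynomial time such that*

*(i) $|C|\le\lambda\,\mathrm{Opt}^*$, if $\lambda\ge(\delta+1)/2$;*

*(ii) $|C|\le\big(\lambda+(\lambda-1)\theta^{b-1}\big)\mathrm{Opt}^*$ with $\theta:=2\lambda e^{1-\lambda}<1$, if $\lambda\ge3$.*

*Proof* We verify the hypothesis of Lemma 1 for rule (A). This suffices, because conditional expectations of $|S|+\sum_vD_v$ can be computed by dynamic programming. The choices can therefore be fixed one by one without increasing this expectation.

Let $v$ be open. By Lemma 2 we have $\lambda<\delta$.

(i) Here $r=1$, $\lambda\le M<\delta$ and $\delta-\lambda\le(\lambda-1)(b-1)$. The AM–GM inequality gives
$$\mathbb E(D_v)\le\Big(1-\frac M\delta\Big)^\delta=P\Big(1-\frac{M-\lambda}{\delta-\lambda}\Big)^\delta\le P\Big(1-\frac{M-\lambda}{(\lambda-1)(b-1)}\Big).$$
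By (7) and Lemma 2, $l\,\mathbb E(D_v)\le(\lambda-1)(b-1)-(M-\lambda)\le c_v$. So Lemma 1 applies with $t=0$.

(ii) Write $N:=\delta+r-1$ and $M=\lambda r+w$ with $w\ge0$, and put $u:=r-1+\frac w{\lambda-1}$. Lemma 2 says that $c_v\ge(\lambda-1)(b-1-u)$.

**Claim 1** If $\lambda+r-1\le A\le N$, then $(1-A/N)^N\le Pe^{-(A-\lambda)}$.

*Proof of Claim 1* Let $q:=1-\lambda/\delta\in(0,1)$. Applying $z\le e^{z-1}$ to $z=(1-A/N)/q$ gives
$$(1-A/N)^N\le q^N\exp\big((N-A)/q-N\big).$$
Now $q^N\le P$, and $(N-A)/q=\delta-(A-\lambda-r+1)/q\le N-(A-\lambda)$.

**Claim 2** $\mathbb E(D_v)\le P\theta^u$.

*Proof of Claim 2* Note that
$$\theta^{1/(\lambda-1)}=\exp\Big(-1+\frac{\ln(2\lambda)}{\lambda-1}\Big)\ge\exp\Big(-1+\frac1{2\lambda}\Big).\tag{8}$$
If $r=1$, Claim 1 with $A=M$ gives $\mathbb E(D_v)\le Pe^{-w}\le P\theta^u$.

Let $r\ge2$ and $X:=|S\cap\Lambda|$. Since $i\le2^{i-1}$ for integers $i\ge1$, we have $D_v\le(2\lambda)^{r-1-X}$. Put $A:=(1-\frac1{2\lambda})M$. As $r/2\le r-1$,
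$$A-\lambda\ge(\lambda-1)(r-1)+\Big(1-\frac1{2\lambda}\Big)w\ge r-1.$$
Independence, AM–GM, Claim 1 and (8) now yield
$$\mathbb E(D_v)\le(2\lambda)^{r-1}\Big(1-\frac AN\Big)^N\le P\,\theta^{r-1}e^{-(1-\frac1{2\lambda})w}\le P\theta^u.$$
This proves Claim 2.

The function $u\mapsto\theta^u$ is convex and decreasing, so $\theta^u\le\max\{0,1-\frac u{b-1}\}+\theta^{b-1}$. With (7) we obtain
$$l\,\mathbb E(D_v)\le(\lambda-1)(b-1)\theta^u\le c_v+b(\lambda-1)\theta^{b-1}.$$
So Lemma 1 applies with $t=(\lambda-1)\theta^{b-1}$. ∎

**Corollary 1** *For all $b\ge2$, $\delta\ge2$ and $l$, the bound (3) is achieved in deterministic polynomial time. For $\kappa\to\infty$ and arbitrary $\Delta$, so is the bound $|C|\le(L-\ln L+o(1))\,\mathrm{Opt}^*$.*

*Proof* Let $\lambda$ be the maximum in (3). Then $P\le\frac{\delta-1}{2\kappa}\le\frac{\lambda-1}\kappa$, and Theorem 3(i) applies.

For the second bound take $\lambda:=L-\ln(L-2\ln L)$. Since $\Delta$ is only an upper bound on the degrees, we may assume $\delta\ge\lambda$. Then $P\le e^{-\lambda}=(L-2\ln L)/\kappa\le(\lambda-1)/\kappa$, and Theorem 3(ii) applies. ∎

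*Remark 1* With $z:=\frac{\delta-1}{2\kappa}$, the ratio in (3) is $\delta(1-s)$ for $s:=\min\{\frac{\delta-1}{2\delta},z^{1/\delta}\}$. If $\delta\le3l$, then $s\ge\frac{\delta-1}{6l}$, which beats (1). Moreover, either $s>\frac1{16}$, or $s=z/s^{\delta-1}\ge16^{\delta-1}/(2\kappa)$. Both cases beat (2).

## 5 The Second Analysis: Gaussian Rounding

Under rule (B), an edge of value $x$ has a variable $Z$ such that $\ln Z$ is normal with mean and variance
$$\alpha=\frac{\beta-K}\delta-\beta x,\qquad\sigma^2=\frac{2\beta x(1-x)}{\delta-1}.$$
A light edge is omitted from $S$ with probability $h(x):=\mathbb E\min\{1,Z\}\ge\Pr(\ln Z\ge0)$.

**Lemma 3** *Let $\frac{11}{12}\delta\le\lambda\le\delta$ and $\beta\ge K>0$. Suppose that*
$$h(x)\ge1-\lambda x\qquad\text{for all }x\in[0,1/\lambda).\tag{9}$$
*Then rule (B) gives $\mathbb E|C|\le\lambda\,\mathrm{Opt}$.*

*Proof* Let $v$ be open. By Lemma 2 we have $r=1$, $M<|\Lambda|\le\delta$ and
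$$c_v\ge(\lambda-1)(b-1)-(\delta-\lambda)\ge(b-1)(2\lambda-\delta-1)\ge(b-1)\delta/3.$$
Fix $j\in\Lambda$. From the second inequality of (6), subtract the first one for each of the $b-1$ heavy edges $i$ at $v$. This gives $\sum_{i\in\Lambda}(x_i-Y_{ij})\ge1-x_j$. Put $s:=\sum_{j\in\Lambda}x_j\ge1$ and sum over $j\in\Lambda$. We get $\sum_{i,j\in\Lambda}Y_{ij}\le|\Lambda|(s-1)+s$, and hence
$$\mathrm{Var}\Big(\sum_{j\in\Lambda}G_j\Big)=\sum_{i,j\in\Lambda}Y_{ij}-s^2\le(s-1)(|\Lambda|-s)\le(s-1)(\delta-1).$$
The deficit $D_v$ is the indicator that all edges of $\Lambda$ are omitted. Since $\beta\ge K$ and $|\Lambda|\le\delta$,
$$\mathbb E(D_v)\le\mathbb E\prod_{j\in\Lambda}Z_j\le\exp\big(\beta-K-\beta s+\beta(s-1)\big)=e^{-K}=\frac\delta{3\kappa}\le\frac{c_v}l.$$
By (9), Lemma 1 applies with $t=0$. ∎

The parameter $\beta$ cancels in the last display, so we are free to choose it to satisfy (9). We do this in two ways.

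**Lemma 4** *If $\kappa$ is large and $\delta\le L$, then rule (B) achieves the expected ratio $\delta-(1-o(1))\,\delta\ln L/L$.*

*Proof* Here $L-\ln L\le K\le L+1$. Choose
$$\eta:=\frac{\ln L-2\ln\ln L}L,\qquad\lambda:=\frac\delta{1+\eta},\qquad\beta:=\frac K\eta.$$
By Lemma 3 it suffices to check (9). Write $x=t/\delta$ with $0\le t<1+\eta$. Then
$$\lambda x=\frac t{1+\eta},\qquad\alpha=\frac{\beta(1-\eta-t)}\delta,\qquad\sigma^2=\frac{2\beta t(\delta-t)}{\delta^2(\delta-1)}.$$

*Case 1: $t<2/3$.* We have $\alpha\ge\beta/(4\delta)$ and $\sigma^2\le4\beta t/\delta^2$. Chebyshev's inequality gives $1-h(x)\le\sigma^2/\alpha^2\le64t/\beta\le\lambda x$.

*Case 2: $2/3\le t<1-\eta$.* Here $\alpha>0$, so $h(x)\ge\frac12\ge1-\lambda x$.

*Case 3: $1-\eta\le t<1+\eta$.* The number $z:=|\alpha|/\sigma$ satisfies $z^2/2\le\beta\eta^2(1+O(\eta))\le\eta L+o(1)$. The Gaussian tail bound gives
$$h(x)=\Omega\big((\ln L)^{3/2}/L\big).$$
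For large $\kappa$ this exceeds $2\eta\ge1-\lambda x$. ∎

**Lemma 5** *If $\kappa$ is large and $\epsilon\le(\ln L)^{-1/2}\le\delta\epsilon$, then rule (B) achieves the expected ratio $\delta(1-\epsilon)-(1-o(1))(1+\epsilon\ln L)$.*

*Proof* The hypothesis implies $\frac L{2\ln L}\le\delta\le L$, because a smaller $\delta$ gives $\delta\epsilon<1/L$ and a larger one gives $\epsilon>1/e$. Put $\varphi:=e^{-K/\delta}=\epsilon(\delta/3)^{1/\delta}$. Then
$$\varphi=o(1),\qquad\frac1{\delta\varphi}\le\sqrt{\ln L},\qquad\ln\delta=(1-o(1))\ln L.$$
Choose
$$\beta:=\frac{\delta(1-\varphi)}\varphi,\qquad\lambda_0:=\delta(1-\varphi)\frac{\delta+1}{\delta+2},\qquad\lambda:=\lambda_0+\frac2\delta.$$
Then $\beta\ge\delta\ln(1/\varphi)=K>0$, and $\lambda=\delta-\delta\varphi-1+o(1)$ lies in $[\frac{11}{12}\delta,\delta]$. Since $\delta\varphi\ge\delta\epsilon+\epsilon\ln(\delta/3)$, the number $\lambda$ is at most the claimed ratio. It remains to check (9).

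Let $0\le x<1/\lambda\le2/\delta$ and $q:=1-\lambda_0x>0$. We have $\frac{1-x}{\delta-1}\ge\frac1{\delta+2}$, and therefore
$$\mathbb E(Z)=e^{\alpha+\sigma^2/2}\ge\varphi\exp\Big(\frac\beta\delta-\beta x\,\frac{\delta+1}{\delta+2}\Big)=\varphi\,e^{q/\varphi-1}\ge q.\tag{10}$$
Also $\sigma^2\le3x/\varphi\le6/(\delta\varphi)$.

*Case 1: $q>\sqrt\varphi$.* By (10), and because $\varphi\to0$ and $\delta\sqrt\varphi\to\infty$,
$$\alpha\ge\frac1{\sqrt\varphi}-1-\ln\frac1\varphi-\frac3{\delta\varphi}\ge\frac1{2\sqrt\varphi}.$$
Chebyshev's inequality gives $1-h(x)\le\sigma^2/\alpha^2\le12x\le\lambda x$.

*Case 2: $q\le\sqrt\varphi$.* Let $Z':=qZ/\mathbb E(Z)$, so that $Z'\le Z$ by (10). Put $s:=6\ln\delta/\ln(1/\varphi)$. Since $\varphi\ge\delta^{-2}$, we have $s\ge1$, and so $\min\{1,z\}\ge z-z^s$ for all $z\ge0$. Hence
$$h(x)\ge q-\mathbb E\big((Z')^s\big)=q-q^se^{s(s-1)\sigma^2/2}\ge q-\delta^{-3}\exp\Big(\frac{3s^2}{\delta\varphi}\Big).$$
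If $\varphi\le\delta^{-1/2}$, then $s\le12$ and the last exponent is at most $432\sqrt{\ln L}$. Otherwise it is at most $108(\ln\delta)^2/\sqrt\delta$. For large $\kappa$ both bounds are below $\ln\delta$. Finally $x=(1-q)/\lambda_0\ge1/(2\delta)$, so
$$h(x)\ge q-\delta^{-2}\ge q-2x/\delta=1-\lambda x.\qquad∎$$

**Theorem 4** *Let $b\ge2$ and $\delta\ge2$, and let $\kappa$ exceed an absolute constant. With suitable parameters, Algorithm 1 runs in polynomial time and has expected ratio at most (4).*

*Proof* We distinguish three ranges.

*Case 1: $\epsilon>(\ln L)^{-1/2}$.* Then $\delta\ge L/\ln L$. Put $B:=L/(3\ln L)$ and $\lambda:=\delta(1-(B/\kappa)^{1/\delta})$. This expression increases with $\delta$, so $\lambda\ge(1-o(1))L/\ln L\ge B+1$, and (7) holds. Theorem 3(ii) gives the ratio
$$\lambda+o(1)=\delta-\delta\epsilon B^{1/\delta}+o(1)\le\delta(1-\epsilon)-\epsilon\ln B+o(1).$$
This has the form (4), because $\ln B=(1-o(1))\ln L$ and $\omega\le1=o(\epsilon\ln L)$.

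*Case 2: $\epsilon\le(\ln L)^{-1/2}\le\delta\epsilon$.* Apply Lemma 5 and $\omega\le1$.

*Case 3: $\delta\epsilon<(\ln L)^{-1/2}$.* Then $\delta\le L$, and Lemma 4 gives a ratio of at most $\delta-(1-o(1))\omega$. It suffices to show that $\delta\epsilon+\epsilon\ln L=o(\omega)$. If $\delta\le L/(2\ln L)$, this follows from $\epsilon\le L^{-2}$. Otherwise $\omega\ge\frac12$, while $\epsilon\ln L\le\delta\epsilon=o(1)$. ∎

## 6 The Lower Bounds

We construct set cover instances and pad them. Gorgi et al. [8] pad with edges that contain all vertices, whereas we have to respect the size bound $l$. Let $\mathrm{cov}$ and $\mathrm{cov}^*$ denote the integral and the fractional set cover number.

**Lemma 6** *Let $b,l\ge2$ and $t:=l^{b-1}$. Let $\mathcal H_0$ have $n_0$ vertices, degrees between $1$ and $\delta$, and edge sizes at most $l$. Then there is an instance of SET $b$-MULTICOVER with degrees at most $\Delta$ and edge sizes at most $l$ such that*
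$$\mathrm{cov}(\mathcal H_0)\le\frac{\mathrm{Opt}}t\le\mathrm{cov}(\mathcal H_0)+\frac{n_0}\kappa,\qquad\frac{\mathrm{Opt}^*}t\le\mathrm{cov}^*(\mathcal H_0)+\frac{n_0}\kappa.$$
*For fixed $b$ and $l$ it can be built in polynomial time.*

*Proof* Take $t$ disjoint copies of $\mathcal H_0$, indexed by the grid $[l]^{b-1}$. For each vertex $v$ of $\mathcal H_0$ and each axis-parallel line of the grid, add the edge formed by the $l$ copies of $v$ along that line. There are $tn_0/\kappa$ new edges, and every vertex lies in exactly $b-1$ of them. Taking all of them proves the upper bounds. Conversely, every $b$-multicover contains a set cover of each copy. ∎

**Theorem 5** *For all $b\ge2$, $\delta\ge2$ and $l$ with $\epsilon<\frac1{2e}$, the supremum of $\mathrm{Opt}/\mathrm{Opt}^*$ lies between $\delta(1-2e\epsilon)$ and $\delta(1-\epsilon/\sqrt2)$.*

*Proof* The upper bound follows from (3), since $(\frac{\delta-1}2)^{1/\delta}\ge1/\sqrt2$ and $\frac{\delta+1}2\le\frac34\delta$.

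For the lower bound, let $s$ be the largest integer with $\binom s\delta\le\kappa$. The vertices of $\mathcal H_0$ are the $\delta$-subsets of $[s]$, and edge $i$ consists of the subsets containing $i$. Then $n_0\le\kappa\le l$, $\mathrm{cov}(\mathcal H_0)=s-\delta+1$ and $\mathrm{cov}^*(\mathcal H_0)\le s/\delta$. From $\kappa<\binom{s+1}\delta\le(e(s+1)/\delta)^\delta$ we get $s+1>\delta/(e\epsilon)$. Lemma 6 yields
$$\frac{\mathrm{Opt}}{\mathrm{Opt}^*}\ge\frac{s-\delta+1}{s/\delta+1}=\delta\Big(1-\frac{2\delta-1}{s+\delta}\Big)\ge\delta(1-2e\epsilon).\qquad∎$$

We now turn to arbitrary algorithms.

**Lemma 7** *Let $k\ge2$ and $a\ge\max\{k,3\}$ be integers, let $p:=\frac a{k(a-1)}$, and let $\xi\in(0,1)$. Consider inputs consisting of a set $X$, larger than any prescribed constant, and an explicit distribution of tuples in $X^k$ with uniform marginals. Under the UGC it is $\mathcal{NP}$-hard to distinguish the following cases.*

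*(Yes) Some set of $p|X|$ points meets the random tuple with probability at least $1-\xi$.*

*(No) Every $I\subseteq X$ contains the whole tuple with probability at least $(|I|/|X|)^a-\xi$.*

*Proof* Let $\nu$ be the distribution on $\{0,1\}^k$ that gives the all-ones vector with probability $\frac1{(a-1)(k-1)}$, and a uniformly random unit vector otherwise. Its marginals have mean $p<1$. The number of ones lies in $\{1,k\}$, so its variance is $(kp-1)(k-kp)$. Hence the correlation matrix of $\nu$ has on the all-ones vector the eigenvalue
$$\frac{(kp-1)(k-kp)}{kp(1-p)}=\frac ka\le1.$$
The other eigenvalues are equal by symmetry. They are at least 1, since the trace is $k$.

Fix a rational $\gamma$ with $0<\gamma\le\xi/(2a+2)$, and take $\tau\le1$ from Theorem 2.

**Claim 3** If $f:\{0,1\}^R\to[0,1]$ and all influences of $T_\gamma f$ are at most $\tau$, then
$$\mathbb E\prod_{i=1}^kT_\gamma f(z^i)\ge(\mathbb Ef)^a-(a+1)\gamma.$$

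*Proof of Claim 3* In the notation of Theorem 2, let $\bar F$ be $F$ truncated to $[0,1]$. That theorem shows that the left side is at least $\mathbb E\prod_i\bar F(g^i)-\gamma$, and that $|\mathbb E\bar F(g^1)-\mathbb Ef|\le\gamma$. Standardize the $g^i$ and apply Theorem 1 with $c=k/a$. Since $\bar F^c\ge\bar F$,
$$\mathbb E\prod_i\bar F(g^i)\ge\big(\mathbb E\bar F(g^1)\big)^a\ge(\mathbb Ef)^a-a\gamma.$$
This proves Claim 3.

Take a unique game with $\zeta:=\gamma^2\tau^2/4$. Give $W\times\{0,1\}^R$ the product of the uniform and the $p$-biased measure. Form $X$ by replacing each pair $(w,z)$ with a number of copies proportional to its measure. As $p$ is rational and $R$ is constant, $X$ has polynomial size, and we may multiply the numbers of copies by any constant. The tuple is generated as follows.

1. Choose $u\in U$ uniformly, and independent uniform neighbors $w_1,\dots,w_k$ of $u$.
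2. Draw $z^1,\dots,z^k$ coordinatewise from $\nu$. Resample each bit independently with probability $\gamma$, obtaining $\tilde z^1,\dots,\tilde z^k$.
3. For each $i$, output an independent uniform copy of $(w_i,\tilde z^i\circ\pi_{uw_i})$, where $(z\circ\pi)_j:=z_{\pi(j)}$.

The marginals are uniform by biregularity.

Suppose that $\chi$ satisfies at least a $1-\zeta$ fraction of the edges. Take all copies of the pairs $(w,z)$ with $z_{\chi(w)}=1$. These are $p|X|$ points. Since $\nu$ never gives the zero vector, they meet the tuple unless some $uw_i$ is violated or some bit $z^i_{\chi(u)}$ is resampled. This has probability at most $k(\zeta+\gamma)\le\xi$.

Suppose now that the value is at most $\zeta$, and let $I\subseteq X$. Let $f_w(z)$ be the fraction of copies of $(w,z)$ that lie in $I$. Put $f_u(z):=\mathbb E_wf_w(z\circ\pi_{uw})$, where $w$ is a random neighbor of $u$. Then $\mathbb E_u\mathbb Ef_u=|I|/|X|$, and the tuple lies in $I$ with probability $\mathbb E_u\mathbb E\prod_iT_\gamma f_u(z^i)$.

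Call $u$ *bad* if some coordinate has influence above $\tau$ on $T_\gamma f_u$, and label $u$ with such a coordinate $j$. By convexity, for at least a $\tau/2$ fraction of its neighbors $w$, the coordinate $\pi_{uw}^{-1}(j)$ has influence at least $\tau/2$ on $T_\gamma f_w$. Each $w$ has at most $2/(\gamma\tau)$ coordinates of influence at least $\tau/2$. Label it with a random one, if there is any. In expectation this satisfies at least a $\gamma\tau^2/4$ fraction of the edges at each bad vertex. So at most a $4\zeta/(\gamma\tau^2)=\gamma$ fraction of $U$ is bad.

By Claim 3 and Jensen's inequality, the tuple lies in $I$ with probability at least
$$\mathbb E_u(\mathbb Ef_u)^a-(a+2)\gamma\ge(|I|/|X|)^a-\xi.\qquad∎$$

**Theorem 6** *Assume the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Fix $b\ge2$, $\delta\ge2$ and $l$ such that $\kappa$ exceeds an absolute constant. Then no randomized polynomial-time algorithm for SET $b$-MULTICOVER, on hypergraphs with degrees at most $\Delta$ and edge sizes at most $l$, has expected ratio (5).*

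*Proof* Put
$$k:=\min\{\delta,\lceil L^2\rceil\},\qquad a:=\max\{k,\lceil L/\ln L\rceil\},$$
$$\mu:=\Big(\frac{L^2\ln L}\kappa\Big)^{1/a},\qquad y:=\ln\frac1\mu,\qquad\rho:=\frac{9\mu y\kappa}{L^2}.$$
Then $\frac1{2L}\le y\le\frac Lk$.

We first bound the entropy $H(\mu):=\mu y+(1-\mu)\ln\frac1{1-\mu}$. If $y\ge1$, its second term is at most $\mu\le\mu y$. If $y<1$, then $y/2\le1-\mu\le y$ and $\mu>1/e$, so that term is at most $e\mu y\ln(4L)$. Thus $H(\mu)\le3\mu y\ln L$ for large $\kappa$. Using also $1-\mu\le y\le L/k$, we get
$$\rho\mu^a\ge3H(\mu),\qquad k\rho\le\frac{9\kappa}L,\qquad\frac{(1-\mu)k^2\rho}\kappa\le9\mu.\tag{11}$$

Apply Lemma 7 with $\xi:=\min\{\frac{\mu^a}2,\frac1{10\kappa(\rho+1)}\}$ and with $N:=|X|$ sufficiently large. Draw $\lceil\rho N\rceil\le(\rho+1)N$ tuples independently. Call a point *overloaded* if it occurs in more than $l$ samples, and delete all samples that contain an overloaded point.

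The remaining samples are the vertices of $\mathcal H_0$. Each point of $X$ defines the edge of all remaining samples that contain it. Empty and repeated edges are discarded, which does not change $\mathrm{cov}(\mathcal H_0)$. The degrees lie between 1 and $k\le\delta$, and the edges have size at most $l$. Pad $\mathcal H_0$ by Lemma 6.

In the Yes case, Markov's inequality shows that with probability at least $0.9$ the given $pN$ points miss at most $N/\kappa$ samples. Then
$$\mathrm{Opt}\le tN\Big(p+\frac{\rho+2}\kappa\Big).\tag{12}$$

In the No case, a fixed set of $\lceil\mu N\rceil$ points contains no sample with probability at most $\exp(-\rho N\mu^a/2)$. By (11) this is at most $\exp(-\frac32H(\mu)N)$. For large $N$ there are at most $\exp(\frac54H(\mu)N)$ such sets. So with probability at least $0.9$ each of them contains a sample.

The number of samples containing a given point is binomial, with mean at most $k(\rho+1)\le l/2$ by (11). By Chebyshev's inequality the point is overloaded with probability at most $2/l\le2/\kappa$. So with probability at least $0.9$ there are at most $20N/\kappa$ overloaded points. These points, together with the points of a set cover of $\mathcal H_0$, meet all samples. Hence with probability at least $0.8$,
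$$\mathrm{Opt}\ge tN\Big(1-\mu-\frac{20}\kappa\Big).\tag{13}$$

Since $1/p=k-k/a\le k$, the quotient of the bounds in (13) and (12) is at least
$$\frac{1-\mu}p-\frac{20k}\kappa-\frac{(1-\mu)k^2(\rho+2)}\kappa\ \overset{(11)}{\ge}\ k(1-\mu)-\frac ka-9\mu-O\Big(\frac{L^4}\kappa\Big).\tag{14}$$
An algorithm with a smaller expected ratio would, by Markov's inequality and repetition, distinguish the two cases with bounded error. This would give $\mathcal{NP}\subseteq\mathcal{BPP}$. It remains to evaluate (14).

*Case 1: $\delta<\lceil L/\ln L\rceil$.* Here $k=\delta$, $k/a\le\omega=\delta\ln L/L$ and $\mu=O(1/L)$. So (14) is at least $\delta-(1+o(1))\omega$.

*Case 2: $\lceil L/\ln L\rceil\le\delta\le\lceil L^2\rceil$.* Here $k=a=\delta$ and $\omega=1$. Moreover
$$\delta\mu=\delta\epsilon\,(L^2\ln L)^{1/\delta}=\delta\epsilon+(2+o(1))\,\epsilon\ln L,$$
and $9\mu=o(\epsilon\ln L)$.

*Case 3: $\delta>\lceil L^2\rceil$.* Here $k=a=\lceil L^2\rceil$ and $k(1-\mu)\ge ky-ky^2/2\ge L-(2+o(1))\ln L$. The other terms of (14) are $O(1)$. On the other hand, $\delta(1-\epsilon)\le L$ and $\epsilon=1-o(1)$.

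In each case (14) exceeds (5) for a suitable choice of the $o(1)$ terms. ∎

*Remark 2* For $b=2$, the instances $\mathcal H_0$ of Case 1 show that set cover with fixed degree $k$ is hard to approximate within $k-(1+o(1))k\ln\ln l/\ln l$. For $k=2$ this agrees with [1, 10]. For $k\ge3$ it is incompatible, under the assumptions of Theorem 6, with the coefficient $k(k-1)$ stated in [10]. None of our proofs uses that statement.

## 7 Future Work

The coefficient of $\epsilon\ln L$ is 1 in (4) and 2 in (5), and we do not know its true value. Our hardness result also says nothing when $l/(b-1)$ is small. It would be useful to derandomize rule (B), and to extend the results to weighted edges, where heavy edges may be too cheap to pay for the repairs.
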